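# Decentralized Stable Marriage: Loyalty and Competition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a decentralized matching market, a uniformly random blocking pair is matched at every step. Roth and Vande Vate showed that this process ends in a stable matching. We ask how long it runs when there are $n$ hospitals and $n+b$ doctors, with $0\le b=O(n)$. Hospitals have loyalty $k$ in the sense of Ronen, Hess, Belfer, Mauras and Eden: they replace a doctor only by one ranked more than $k$ places higher.

For uniformly random preferences and an empty initial matching, we determine the loyalty needed for polynomial convergence, up to a constant factor, for every such $b$. It is
$$\Theta\left(\frac{n}{\log n}\,\log\Big(2+\frac{n}{b+1}\Big)\right).$$
Below this order, the process takes at least $e^{\sqrt n}$ steps with high probability. So for a small constant $\varepsilon$, loyalty $\varepsilon n$ with one extra doctor is not enough, and neither are $\varepsilon n$ extra doctors without loyalty. Together, they give convergence in $O(n)$ steps. When $k$ and $b$ are both linear in $n$, we also prove convergence in $n\,\mathrm{polylog}\,n$ steps for *arbitrary* doctors' preferences, as long as the hospitals' preferences are uniformly random.

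## 1 Introduction

A matching between doctors and hospitals is *stable* if no doctor and hospital would both leave their partners for each other. A clearinghouse can compute one with the Deferred Acceptance algorithm (DA) of Gale and Shapley [5]. Stability is also used to predict the outcome of markets that have no clearinghouse. The standard justification is the theorem of Roth and Vande Vate [13]: if random blocking pairs are matched one after another, the market becomes stable with probability one.

This justification is only as good as the convergence time. The process can take exponentially long on constructed instances [1, 14], and simulations suggest that it is also slow on random ones [14]. The polynomial bounds that we know of require special structure in the preferences, such as a common ranking of all pairs [1, 8, 14]. It is natural to ask what else can make a decentralized market settle.

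**Loyalty and Competition.** Ashlagi, Kanoria and Leshno [2] showed that a single extra doctor raises the doctors' average rank under DA from $\Theta(\log n)$ to $\Theta(n/\log n)$. Ronen et al. [12] asked whether hospital loyalty undoes this effect, and found that it must be nearly total to do so. Markets without a central algorithm are one of their motivations, but their analysis concerns DA, in which every doctor works down his list and termination is automatic.

We study their two forces in the decentralized process, where termination is the main issue. There the forces work together, and we find the tradeoff between them.

### 1.1 Our Results

There are $n$ hospitals and $m=n+b$ doctors, where $n\le m\le\rho n$ for a fixed constant $\rho$.

**Random Markets.** Let
$$k^*=\frac{m}{\ln n}\,\ln\frac{2m}{b+1}.$$

**Theorem 1.1.** *There is $c=c(\rho)>0$ such that the following holds with high probability. Let all preferences be independent and uniformly random. Start from the empty matching, and match a uniformly random blocking pair at every step.*

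1. *If $k+1\le ck^*$, the process takes at least $e^{\sqrt n}$ steps.*
2. *If $k+1\ge\min\{m,200k^*\}$, it reaches a stable matching in $O(n^2)$ steps.*

| Extra doctors $b$ | Loyalty needed for polynomial convergence |
|---|---|
| $0$, $1$, or any $b\le n^{1-\varepsilon}$ | $\Theta(n)$ |
| $n/\log n$ | $\Theta(n\log\log n/\log n)$ |
| $\Theta(n)$ | $\Theta(n/\log n)$ |

In the first row the content is the lower bound, since total loyalty trivially gives convergence. That row includes the one-extra-doctor market of [12].

The reason for the formula is as follows. A hospital never dismisses one of its top $k+1$ doctors, so a doctor's job is secure with probability about $k/m$. Among $j$ random offers, about $\ln j$ are the best so far. A doctor who has received $j$ offers should therefore be unmatched with probability about $j^{-k/m}$. A fraction $b/m$ of the doctors is always unmatched, so the offers must stop by $j\approx(m/b)^{m/k}$. This reasoning needs $j\le n$, which is the threshold.

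Theorem 3.1 makes this argument rigorous. Theorem 4.1, which takes most of the work, shows that below the threshold nothing else stabilizes the market.

**Arbitrary Doctors' Preferences.** Theorem 3.2 removes all assumptions on the doctors' preferences. If $k,b\ge\varepsilon m$ and the hospitals' lists are uniformly random, the process ends after $n\,\mathrm{polylog}\,n$ steps with high probability.

Both upper bounds allow any initial matching that is fixed before the random lists are drawn. They also allow an adversary who sees the history to choose which hospital makes the next offer.

### 1.2 Related Works

Knuth [9] showed that matching blocking pairs can cycle. After [13], Ackermann et al. [1] gave exponential worst-case lower bounds, and polynomial bounds for correlated markets. Hoffman, Moeller and Paturi [8] and Rudov [14] enlarged the polynomial class, and Rudov also gave a broad class of slow instances. These works have no loyalty.

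The loyalty model is from [12], as is the idea of an analysis that holds for every rule choosing the next agent. Hamdan [7] studies the same relaxation of stability in school choice. Pittel and Rudov [11] estimate the expected number of stable matchings under switching costs. None of these three papers bounds the running time of blocking-pair dynamics.

We borrow several ideas. Our amnesiac hospitals follow Wilson's amnesiac proposers [15]. Lemma 2.2 is an exponential drift bound in the style of Hajek [6]. The count in Lemma 3.2 resembles bounds on smoothed left-to-right maxima [4], and Lemma 3.3 is sparsification by sampling, as in [10]. The picture of doctors falling into ever longer-lived jobs is that of Bouchaud's trap model [3].

### 1.3 Organization

Section 2 defines the process and gives two probabilistic tools. Section 3 proves the upper bounds, and Section 4 proves the lower bound. Section 5 lists open questions.

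## 2 Preliminaries

All preference lists are strict and complete, rank $1$ is best, and everyone prefers being matched to being unmatched. "With high probability" (w.h.p.) means with probability $1-o(1)$ over the random lists and the process. We assume that $n$ is large, and write
$$\kappa=\frac{k+1}{m},\qquad \beta=\frac bm .$$

**Loyalty.** Let $k\in\{0,\dots,m-1\}$. A hospital $h$ matched to $d'$ is willing to take $d$ if $\mathrm{rank}_h(d)<\mathrm{rank}_h(d')-k$. A vacant hospital is willing to take anyone. For a matching $\mu$, define
$$x_d=\frac{\mathrm{rank}_d(\mu(d))-1}{n},\qquad y_h=\frac{\max\{0,\ \mathrm{rank}_h(\mu(h))-k-1\}}{m},$$
with $x_d=1$ and $y_h=1$ for unmatched agents. These are the fractions of the other side that each agent would switch to. A pair $(d,h)$ is *blocking* if
$$\mathrm{rank}_d(h)\le nx_d\quad\text{and}\quad \mathrm{rank}_h(d)\le my_h .$$
The matching is *stable* if no pair is blocking.

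> **Algorithm 1 (Decentralized Meta-Algorithm).** Start from a given matching. While some hospital has $y_h>0$:
>
> 1. A rule $\mathrm{next}$ chooses a hospital $h$ with $y_h>0$.
> 2. $h$ makes an offer to a uniformly random doctor $d$ among its top $my_h$.
> 3. If $(d,h)$ is blocking, they are matched, and their former partners become unmatched.

The rule $\mathrm{next}$ may be randomized. It sees the initial matching, all past offers and answers, and each hospital's rank for its initial partner and for the doctors it has approached. It sees nothing else about the random lists.

A *step* is an accepted offer. If $\mathrm{next}$ chooses $h$ with probability proportional to $y_h$, then every step matches a uniformly random blocking pair. We call this the *uniform process*. Its steps stop only at a stable matching.

**Preference Generation.** The hospitals' lists are independent and uniformly random. So are the doctors' lists, except in Theorem 3.2, where they are fixed. The initial matching is fixed before the random lists are drawn.

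### 2.1 Probabilistic Facts

We use the standard Chernoff and Azuma inequalities. The next two lemmas are needed only in Section 4.

**Lemma 2.1.** *Given integer intervals $I_d\subseteq[n]$ and $J_h\subseteq[m]$, possibly empty, let $\nu$ count the pairs with $\mathrm{rank}_d(h)\in I_d$ and $\mathrm{rank}_h(d)\in J_h$. Let $\bar\nu=(\sum_d|I_d|/n)(\sum_h|J_h|/m)$. W.h.p., all choices of intervals satisfy $|\nu-\bar\nu|\le\bar\nu/2+\mathrm{err}$, where $\mathrm{err}$ is*

- *(a) $O(n\ln n)$ in general;*
- *(b) $O(n)$ if the nonempty $I_d$ are all equal and the nonempty $J_h$ are all equal;*
- *(c) $\sqrt n$ if all the $I_d$ are equal and all the $J_h$ are equal.*

*Proof.* By Maclaurin's inequality, the expected product of a random $j$-subset of some nonnegative numbers is at most the $j$th power of their mean. Fix the intervals and a real $t$. Let $c_d=1+(e^t-1)|I_d|/n$, and let $a_d$ count the hospitals with $\mathrm{rank}_h(d)\in J_h$. Applying the inequality to each doctor's list and then to each hospital's list gives
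$$\mathbb E e^{t\nu}\le\mathbb E\prod_d c_d^{a_d}\le\prod_h\Big(\frac1m\sum_dc_d\Big)^{|J_h|}\le e^{\bar\nu(e^t-1)}.$$
Taking $t=1/2$ and $t=-1$ yields $\Pr[|\nu-\bar\nu|>\bar\nu/2+\lambda]\le2e^{-\lambda/2}$. The three cases have $e^{O(n\ln n)}$, $e^{O(n)}$ and $n^{O(1)}$ choices, so a union bound finishes the proof. ∎

For the second lemma, fix the lists and run the uniform process in continuous time, with each blocking pair matched at rate $1$. The *rate* of a type of step is then the number of blocking pairs that would cause it.

Let $\Psi$ be a quantity determined by the sequence of steps so far. Let $\Delta_e\Psi$ be its change if the blocking pair $e$ is matched next. Define
$$\mathcal D\Psi=\sum_e\max\{4\Delta_e\Psi,\ \Delta_e\Psi\}.$$
This is the drift of $\Psi$ with increases counted four times. It satisfies $\mathcal D(\Psi+\Psi')\le\mathcal D\Psi+\mathcal D\Psi'$.

**Lemma 2.2.** *Suppose that $|\Delta_e\Psi|\le J$ always, and let $\lambda\ge n^{2/3}$. With probability at least $1-e^{-\lambda/2}$, for all $s\le t\le e^{\sqrt n}$,*
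$$\Psi_t-\Psi_s\le\frac12\int_s^t\mathcal D\Psi+J\lambda .$$
*In particular, with probability at least $1-2e^{-\lambda/2}$, the number $A$ of steps of a given type in $(s,t]$ and their integrated rate $\bar A$ always satisfy $A\le2\bar A+\lambda$ and $\bar A\le2A+2\lambda$.*

*Proof.* Let $M_t=\Psi_t-\frac12\int_0^t\mathcal D\Psi$. Since $e^u-1\le\frac12\max\{4u,u\}$ for $|u|\le1$, the process $e^{M_t/J}$ is a supermartingale. Between steps $M$ is linear. So a rise of more than $J\lambda$ implies a rise of more than $J(\lambda-1)$ that starts at time $0$ or just after a step. From each such start this has probability at most $e^{1-\lambda}$, and the expected number of starts is at most $1+mne^{\sqrt n}$. For the last claim, take $\Psi$ to be the count and its negative. ∎

## 3 High Loyalty: Fast Convergence

**Theorem 3.1.** *Let both sides have random preferences. Suppose that $b\ge1$ and $\kappa\ge40\ln(10/\beta)/\ln n$. For every initial matching and every rule $\mathrm{next}$, w.h.p. Algorithm 1 makes at most $2m(10/\beta)^{2/\kappa}=O(n^{1.05})$ steps.*

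**Theorem 3.2.** *For every $\varepsilon>0$ there is a constant $C$ with the following property. Fix any doctors' lists, initial matching and rule $\mathrm{next}$, and let the hospitals' lists be random. If $\kappa,\beta\ge\varepsilon$, then w.h.p. Algorithm 1 makes at most $n\ln^Cn$ steps.*

We first show that offers behave as if they were sent to independent random doctors. We then show that a long sequence of such offers would leave fewer than $b$ doctors unmatched.

### 3.1 Amnesiac Hospitals

Fix $p$ and an integer $N$ with
$$1/\ln n\le p\le\kappa/2,\qquad 1/\beta\le N\le n^{1/20}+1 .$$
Let $T=Nm$ and $L=\lceil4\ln n/(\beta p)\rceil$.

We reveal the hospitals' lists as the process runs, starting with the positions of the initial partners. An offer of $h$ picks a uniform position in $[my_h]$. It is a *repeat* if that position is already revealed, and *fresh* otherwise.

To find the recipient of a fresh offer, we make *draws*. Each draw *hits* an independent uniform doctor, and is independently *flagged* with probability $p$. If the doctor is already revealed on $h$'s list, the draw is *void* and $h$ draws again.

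Suppose that at most $(k+1)/2$ positions of $h$ are revealed. Then the position of a fresh offer is at most $k+1$ with probability at least $\kappa/2\ge p$. We may therefore generate the position after the flag, so that a flagged offer always has position at most $k+1$. A doctor who accepts a flagged offer is never dismissed from that job.

An *error* is a void draw or an accepted repeat. The draws are divided into *rounds* of $m$ consecutive draws.

**Lemma 3.1.** *W.h.p. the following hold until the $T$th draw, or forever if there is no such draw.*

- *(a) There are fewer than $\sqrt n$ errors.*
- *(b) No hospital makes more than $n^{0.6}$ draws.*
- *(c) Every set $Z$ of hospitals makes at most $L(2j|Z|\ln n+\sqrt n)$ draws in any $j$ consecutive rounds.*

*Proof.* Say that a draw *locks* if it is flagged, is not void, and hits an unmatched doctor. Stop at the $T$th draw, or earlier as soon as one of the following happens:

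1. A hospital makes $L$ successive draws, none of which locks.
2. Within one round, at least $\ln n$ draws hit the current partner of one hospital.
3. The number of errors reaches $\sqrt n$.

After a lock, a hospital draws again only once its partner leaves. That takes a draw hitting the partner, or an accepted repeat. Let $e_h$ count the partners that $h$ loses to repeats. Up to the stop, $h$ makes at most $L(2j\ln n+e_h)$ draws in $j$ rounds. Its total number of draws $n_h$ therefore satisfies
$$n_h\le n^{0.55+o(1)},\qquad \sum_h(n_h+1)^2\le n^{1.2+o(1)}. \tag{1}$$
In particular the flags work as described, and every draw locks with probability at least $\beta p/2$. It remains to show that an early stop is unlikely.

Event 1 has probability at most $Te^{-\beta pL/2}=o(1)$. Event 2 has probability at most $nN(e/\ln n)^{\ln n}=o(1)$.

For event 3 we bound the expected number of errors. By (1), the expected number of void draws is at most $n^{0.2+o(1)}$.

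Call a maximal period in which $\mu(h)$ is constant a *stay* of $h$. Suppose that a stay begins with $r$ revealed positions and with $my_h=a\ge1$. After $L$ fresh offers, the stay has ended or we have stopped. So it contains a repeat with probability at most $L(r+L)/a$. We sum this bound over three kinds of stays.

- *Stays with an initial partner.* Each value $a\ge1$ has probability at most $1/m$. The total is $O(L^2\ln n)$.
- *Stays begun by a fresh offer.* Each fresh offer produces a given value $a\ge1$ with probability at most $2/(k+1)$. By (1), the total is at most $n^{0.3+o(1)}$.
- *Vacancies.* Here $a=m$. The number of vacancies of $h$ is at most $1+n_h$ plus its number of accepted repeats. By (1), the total is at most $n^{0.3+o(1)}$.

Every other stay begins with an accepted repeat. A hospital hires at most $1/\kappa+1$ times between vacancies. So the expected number of accepted repeats is at most $1/\kappa+1$ times the sum of the three totals, which is at most $n^{0.3+o(1)}$. By Markov's inequality, event 3 has probability $o(1)$. ∎

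Call an execution *long* if it reaches $T$ draws and satisfies (a)–(c). If long executions have probability $o(1)$, then w.h.p. there are at most $T+\sqrt n$ steps.

### 3.2 Random Doctors' Preferences

*Proof of Theorem 3.1.* Take $p=\kappa/2$ and $N=\lceil(10/\beta)^{1/p}\rceil$. Generate the doctors' lists from independent uniform scores. Each fresh offer reveals a new score.

A *run* of a doctor begins when he receives a fresh offer while unmatched, and lasts until his next run begins. Number the runs of all doctors in the order in which they begin. Assign to the $i$th run, in advance, an independent infinite sequence of scores and flags, to be used for its fresh offers.

A *record* of such a sequence is an entry whose score beats all earlier ones. Let $\tau_i$ be the index of the first unflagged record. The $\tau_i$ are independent. Entry $l$ is a record with probability $1/l$, independently over $l$. Hence
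$$\mathbb E\min\{\tau_i,N\}=\sum_{j=0}^{N-1}\prod_{l=1}^j\Big(1-\frac{1-p}{l}\Big)=\prod_{l=1}^{N-1}\Big(1+\frac pl\Big)\ge N^p\ge\frac{10}\beta .$$
The second equality follows by induction on $N$, and the first inequality uses $1+p/l\ge(1+1/l)^p$. Let
$$S=\sum_{i\le\lceil\beta T/3\rceil}\min\{\tau_i,N\}.$$
Its mean is at least $10T/3$ and its variance is at most $TN^2=o(T^2)$. So $S>3T$ w.h.p.

While (b) holds, every draw begins a run with probability at least $\beta/2$. Apart from an event of probability $o(1)$, a long execution therefore has at least $\beta T/3$ runs within its first $T$ draws.

Consider a completed run in which the doctor accepts no repeat. Until he is dismissed, he accepts exactly the records, and only an unflagged job can end in dismissal. The run thus uses at least $\tau_i$ draws. At most $m+\sqrt n$ runs are incomplete or contain an accepted repeat. This gives $S\le T+(m+\sqrt n)N\le3T$. So long executions have probability $o(1)$. ∎

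### 3.3 Arbitrary Doctors' Preferences

A doctor's offers may now arrive in a highly structured order, and that order can depend on what happened to him earlier. We show that the future offers can be summarized in very few bits, and then take a union bound over the summaries.

Take $p=\varepsilon/2$ and a constant integer $K$ with $(1-p/20)^K\le\varepsilon/4$. Let
$$\Lambda=\lceil\ln^3n\rceil,\qquad j_i=\Lambda^{3^i},\qquad N=j_{2K+2}.$$
*Time $s$* is the moment just after round $s$. Let $w_d(r;s,t)$ be the number of draws made by $d$'s top $r$ hospitals between times $s$ and $t$, divided by $m$. These draws may hit any doctor.

A time $t\in[j_{2K+1},N]$ is *good* for $d$ if he is unmatched at time $t$ and, for each $\ell\in[K]$:

- (i) he is unmatched at some time in $[t-j_{2\ell+1},\,t-j_{2\ell}]$;
- (ii) every $r$ with $w_d(r;t-j_{2\ell-1},t)\ge1/2$ has $w_d(r;t-j_{2\ell},t)>2$.

**Lemma 3.2.** *In a long execution, some time is good for at least $(\varepsilon-o(1))m$ doctors.*

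*Proof.* At least $\varepsilon m$ doctors are unmatched at every time. It suffices to show, for each $d$ and $\ell$, that only $o(N)$ of the times at which $d$ is unmatched violate (i) or (ii).

For (i), cut time into blocks of length $j_{2\ell+1}$. A violation must occur less than $j_{2\ell}$ after the first time in its block at which $d$ is unmatched. This is an $o(1)$ fraction of the block.

For (ii), let $j=j_{2\ell-1}$, so that $j_{2\ell}=j^3$. Cut time into blocks of length $j^3-j$, and consider the violating times in one block and one residue class modulo $j$.

For such a time $t$, let $q'(t)$ and $q(t)$ be the least $r$ for which $w_d(r;t-j,t)$ reaches $1/4$ and $1/2$, respectively. The violation implies $w_d(q(t);t-j^3,t)\le2$. The hospitals with ranks in $[q'(t),q(t)]$ make at least $m/4$ draws in $j$ rounds. By Lemma 3.1(c), there are at least $m/(5\Lambda j)$ of them.

No rank lies in nine of the intervals $[q'(t),q(t)]$. Otherwise the latest of the nine times would have $w_d(q(t);t-j^3,t)\ge9/4$. So the class has at most $40\Lambda j$ violations, and the block has at most $40\Lambda j^2=o(j^3)$. ∎

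A *forecast* is a table of ranks $r_d(s)$, one for each doctor $d$ and time $s<N$. It is *accurate for $t$* if $1\le w_d(r_d(s);s,t)\le2$ for all $d$ and all $s<t$.

**Lemma 3.3.** *There is a family $\mathcal F$ of $\exp(\mathrm{polylog}\,n)$ forecasts, depending only on the doctors' lists, such that for every long execution and every $t$ some member of $\mathcal F$ is accurate for $t$.*

*Proof.* Let $v=\lceil\ln^2n\rceil$. Consider lists $A_0,\dots,A_{N-1}$, each with at most $2vN$ hospitals, repetitions allowed. Let $r_d(s)$ be the least $r$ such that $d$'s top $r$ hospitals fill at least $3v/2$ entries of $A_s$, or $n$ if there is no such $r$. Let $\mathcal F$ consist of all the resulting forecasts.

Given an execution and $t$, put the hospital of each draw between times $s$ and $t$ into $A_s$ independently with probability $v/m$. By Chernoff's bound, with positive probability the lists are short enough and the following holds for all $d,r,s$. The top $r$ hospitals fill fewer than $3v/2$ entries if $w_d(r;s,t)\le1$, and at least $3v/2$ entries if $w_d(r;s,t)\ge1.9$.

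One hospital contributes $o(1)$ to $w_d$ by Lemma 3.1(b), and $w_d(n;s,t)\ge1$. So this forecast is accurate for $t$. ∎

Given a forecast, we define *trials* for each doctor $d$. A trial opens at every time $s<N$ at which $d$ is unmatched and has no open trial. It watches the next $2m$ draws made by his top $r_d(s)$ hospitals.

The trial *succeeds* if exactly one of these draws hits $d$, and that draw is flagged and among the first $\lfloor m/2\rfloor$. It *fails*, and closes, as soon as the draws seen so far rule out success. Otherwise it stays open forever.

**Lemma 3.4.** *W.h.p., for every forecast in $\mathcal F$, fewer than $\varepsilon m/2$ doctors have $K$ or more failed trials within $T$ draws.*

*Proof.* Fix a forecast. A trial that is given all its draws succeeds with probability
$$q=\lfloor m/2\rfloor\,\frac pm\,(1-1/m)^{2m-1}\ge p/20 .$$
If $d$ has had $i<K$ failures, let $P_d=\phi\,(1-q)^{K-i-1}$. Here $\phi$ is the conditional probability that his open trial would fail if given its remaining draws, and $\phi=1-q$ if he has no open trial. After $K$ failures, let $P_d=1$.

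Each $P_d$ is a martingale in $[0,1]$, indexed by draws, and starts at $(1-q)^K\le\varepsilon/4$. By the martingale property, a draw that misses $d$ changes $P_d$ by at most $1/m$. So a draw changes $\sum_dP_d$ by at most $2$. By Azuma's inequality, the sum reaches $\varepsilon m/2$ with probability $\exp(-\Omega(m/N))$. A union bound over $\mathcal F$ finishes the proof. ∎

*Proof of Theorem 3.2.* Consider a long execution. Take $t$ from Lemma 3.2 and a forecast in $\mathcal F$ that is accurate for $t$. Discard the fewer than $\sqrt n$ doctors who are hit by a void draw or accept a repeat. We show that every remaining doctor $d$ for whom $t$ is good has at least $K$ failed trials. By Lemma 3.4, long executions then have probability $o(1)$.

Let $s_\ell$ be the time given by (i), and let $s_0=t$. Some trial is open just after time $s_\ell$. Say it opened at $s\le s_\ell$, and let $r=r_d(s)$.

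Accuracy gives $w_d(r;t-j_{2\ell},t)\le2$, so (ii) gives $w_d(r;t-j_{2\ell-1},t)<1/2$. Since $s_{\ell-1}\ge t-j_{2\ell-1}$, accuracy also gives
$$1/2<w_d(r;s,s_{\ell-1})\le2 .$$

Suppose that the trial has not failed by time $s_{\ell-1}$. Then between $s$ and $s_{\ell-1}$ the doctor received exactly one fresh offer from his top $r$ hospitals, and it was flagged. He was unmatched at time $s$, so he accepted it. He was not dismissed, and he accepted nothing better. He is thus matched at time $s_{\ell-1}$, a contradiction.

So a trial fails in each of the $K$ disjoint intervals $(s_\ell,s_{\ell-1}]$. ∎

## 4 Low Loyalty: Slow Convergence

**Theorem 4.1.** *There is $c=c(\rho)>0$ with the following property. Let both sides have random preferences, and let $k+1\le ck^*$. Then w.h.p. the uniform process, started from the empty matching, makes at least $e^{\sqrt n}$ steps, and at least $n^{0.99}$ hospitals are vacant after each of the first $e^{\sqrt n}$ steps.*

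We define a region of matchings that contains the empty matching and in which many hospitals are vacant. Three of its four conditions are maintained by the drift at each single matching. The fourth concerns doctors near the top of their lists. They may have no blocking pair at a given moment, so we must follow the process over time.

Throughout, we fix lists that satisfy Lemma 2.1.

### 4.1 The Region

**Constants.** Let $\bar\rho=3\rho$, $C_1=1000\bar\rho$, $c_2=(100C_1)^{-2}$ and $\epsilon=c_2/40$. Choose an integer $I$ with $\epsilon\sum_{i=0}^I\frac1{i+1}\ge8$, and then $\omega\in(0,1)$ with $\epsilon2^I\omega^2\le1/4$. Let $c_0=\epsilon\omega^2/(2\bar\rho)$ and $R=4\bar\rho/c_0$.

A small constant $c_*>0$ is chosen last. Constants in $O(\cdot)$ depend on $\rho$ but not on $c_*$.

**Parameters.** A number is *dyadic* if it is an integer power of two. Let
$$\delta=\max\Big\{\frac{b+1}{2m},\ n^{-1/2000}\Big\}\le\frac12 ,$$
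and let $\sigma$ be the largest dyadic number not exceeding $c_*\ln(1/\delta)/\ln n$. Thus $\sigma$ is as small as we wish, and $\sigma\ge c_*/(3\ln n)$. We choose $c$ so that $k+1\le ck^*$ implies $\kappa\le\sigma/R$. Let
$$\gamma=1000\bar\rho\,\sigma/c_0,\qquad\theta=\sigma^{1/100}\le1/100,\qquad\Delta=n^{3/4}.$$
Let $r_0$ and $r_1$ be $\sigma^{-1/2}$ and $(\ln n/\delta)^{10}$, rounded up to dyadic numbers. Then $r_0$ is as large as we wish, and $r_0<r_1\le n^{0.006}$. Let $z_1$ be the dyadic number in $(r_1/4n,\ r_1/2n]$.

**Counts.** The *level* of a matched pair $(d,h)$ is $\max\{x_d,y_h\}$. The pair is *dormant* if its level is at most $\sigma$. It is *$r$-deep* if $\mathrm{rank}_d(h)\le r$ and $\mathrm{rank}_h(d)\le\sigma m$. Every pair of level at most $z_1$ is $r_1$-deep. We use the following quantities.

- $X=\sum_dx_d$ and $Y=\sum_hy_h$.
- $U(z)$ counts the hospitals that are not in a pair of level at most $z$, and $U=U(\sigma)$.
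- $M(u,v)$ counts the non-dormant pairs with $x_d\le u$ and $y_h\le v$.
- $F_i$ counts the hospitals that are not in a pair with $x_dy_h\le2^{-i}$. In particular, $F_0$ counts the vacancies.
- $G(r)$ counts the hospitals that are not in an $r$-deep pair.

A subscript $Z$ restricts a count or a sum to the hospitals in $Z$. Define $f_i>0$ and $g(r)$ by
$$f_i(f_i+b)=\epsilon\,\omega^2U^2\,\frac{2^i}{i+1},\qquad g(r)=0.9\,n\,(r_0/r)^\theta .$$

**Definition 4.1.** A matching is in the *region* if:

- **(R1)** $M(u,v)-C_1\sqrt{uv}\,U/\omega\le\Delta$ for all dyadic $u,v\le1$ with $1/R\le u/v\le R$;
- **(R2)** $f_i-F_i\le\Delta$ for $0\le i\le I$;
- **(R3)** $U(z/2)-(1+\gamma)U(z)\le\Delta$ for all dyadic $z\in(z_1,\sigma]$;
- **(R4)** $G(r)\ge g(r)$ for all dyadic $r\in[r_0,r_1]$.

The empty matching is in the region, and there the left sides of (R1)–(R3) are negative. Since $M(u,v)=0$ for $u,v\le\sigma$, only $O(\ln n)$ of the conditions are nontrivial.

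**Lemma 4.1.** *In the region:*

- *(i) $U(z/2)\le(1+2\gamma)U(z)$ for dyadic $z\in(z_1,\sigma]$. Also $U\ge\delta n$, $g(r_1)\ge\delta n$ and $U+b\le\bar\rho U$.*
- *(ii) For dyadic $z\in(z_1,\sigma]$, the levels that lie in $(z_1,z]$ sum to at most $5\gamma zU(z)$. The levels of all dormant pairs sum to at most $6\gamma\sigma U$.*
- *(iii) $F_0\ge c_0U$, both $X$ and $Y$ lie in $[c_0U,2\bar\rho U]$, and $XY\ge\omega^2U^2$.*
- *(iv) $U$ changes at rate $O(\sigma^2U^2)$.*

*Proof.* (i) We have $\theta\ln r_1\le\frac14\ln(1/\delta)$. If $\ln(1/\delta)\ge\ln\ln n$, this follows from $\theta\le1/100$. Otherwise $\sigma\le\ln\ln n/\ln n$, and $\theta\ln r_1=o(1)$. Hence
$$U(z_1)\ge G(r_1)\ge g(r_1)\ge0.9\,\delta^{1/4}n .$$
For small $c_*$ we also have $(1+2\gamma)^{\log_2n}\le\delta^{-1/4}$, and $\Delta=o(\gamma\delta n)$. Induction on increasing $z$ in (R3) now gives the first claim together with $U(z)\ge0.9\sqrt\delta\,n\ge\delta n$. Finally, $b\le2\rho\delta n$.

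(ii) By (i), at most $2\gamma(1+2\gamma)^jU(z)$ pairs have level in $(2^{-j-1}z,2^{-j}z]$. Sum the geometric series. The pairs of level at most $z_1$ add at most $r_1\le\gamma\sigma U$.

(iii) The choice of $\omega$ gives $f_i\le U/2$. So $f_i+b\le\bar\rho U$, and $f_i\ge2c_0U$. By (R2), $F_i\ge f_i/2\ge c_0U$. Together with (ii), this bounds $X$ and $Y$.

Pair each vacant hospital with an unmatched doctor. This gives $n$ pairs $(x_l,y_l)$ with products $\pi_l=x_ly_l$, and $b$ further unmatched doctors. Let $F(t)=|\{l:\pi_l>t\}|$. Since $x_ly_{l'}+x_{l'}y_l\ge2\min\{\pi_l,\pi_{l'}\}$ and $y_l\ge\pi_l$,
$$XY\ge\int_0^1F(t)(F(t)+b)\,dt\ge\sum_{i=0}^I2^{-i-1}\,\frac{f_i(f_i+b)}4\ge\omega^2U^2 .$$

(iv) By (ii), $\sum_d\min\{x_d,2\sigma\}$ and $\sum_h\min\{y_h,2\sigma\}$ are $O(\sigma U)$. By Lemma 2.1(a), dormant pairs form at rate $O(\sigma^2U^2)$. They break at rate $O(\gamma\sigma U(X+Y))=O(\sigma^2U^2)$. ∎

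Let $N(z)=U(z/2)-U(z)$ count the pairs of level in $(z/2,z]$.

**Lemma 4.2.** *Let $z\in(z_1,1]$ be dyadic, let $Z$ be a set of hospitals, and let $U^*=U(\min\{z,\sigma\})$. In the region:*

- *(a) The pairs counted by $N_Z(z)$ break at rate at least $c_0zUN_Z(z)/8-O(n\ln n)$.*
- *(b) They form at rate at most $5\bar\rho zU^*\sum_{h\in Z}\min\{y_h,z+\kappa\}+O(n\ln n+r_1zn)$.*
- *(c) $U^*$ decreases at rate at most $16\bar\rho z\sigma U^*U$.*

*Proof.* (a) At least half of these pairs have $x_d>z/2$, or at least half have $y_h>z/2$. Apply Lemma 2.1(a), using $X,Y\ge c_0U$.

(b) First consider the doctors who are not in pairs of level at most $z_1$. By Lemma 4.1, their values $\min\{x_d,2z\}$ sum to at most $3\bar\rho zU^*$. By Lemma 2.1(a), the rate at which they form pairs of level at most $z$ with $Z$ is at most the main term plus $O(n\ln n)$.

Any other doctor has $x_d\le z/2$ after a move, so his new pair is counted only if $y_h\in(z/2,z]$. By Lemma 2.1(c), there are $O(r_1zn+\sqrt n)$ such possible pairs.

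(c) Let $z'=\min\{z,\sigma\}$. A decrease of $U^*$ requires a doctor who is not in a pair of level at most $z'$ to form one. Apply the first part of the proof of (b) to $z'$, and use $\sum_h\min\{y_h,2\sigma\}\le3\sigma U$. The error is negligible, because $z'\sigma U^2\ge r_1\sigma\delta^2n/4\gg n\ln n$. ∎

### 4.2 The First Three Conditions

**Lemma 4.3.** *Let $\Phi$ be the left side of one of (R1)–(R3). At every matching in the region with $\Phi>0$, we have $\mathcal D\Phi\le0$.*

*Proof.* **(R1).** Here $\max\{u,v\}>\sigma$, so $u,v\ge\sigma/R\ge\kappa$. Let $\phi=C_1\sqrt{uv}\,U/\omega$. Suppose that $uY\ge vX$; the other case is symmetric. Then $uY\ge\sqrt{uvXY}\ge\sqrt{uv}\,\omega U$.

Since $u/(2v)\ge X/(2Y)\ge1/R$, condition (R1) applies to $(u/2,v)$. So at least $\phi-\phi/\sqrt2-\Delta\ge\phi/4$ of the pairs counted by $M(u,v)$ have $x_d>u/2$. They break at rate at least
$$\frac12\cdot\frac\phi4\cdot\frac u2\cdot Y-O(n\ln n)\ge\frac{C_1}{17}\,uvU^2 .$$
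By Lemma 4.1, $\sum_d\min\{x_d,2u\}\le3\bar\rho uU$ and $\sum_h\min\{y_h,2v\}\le3vU$. So pairs counted by $M(u,v)$ form at rate at most $14\bar\rho uvU^2$. Therefore
$$\mathcal D\Phi\le(56\bar\rho-C_1/17)\,uvU^2+O(\sqrt{uv}\,\sigma^2U^2)\le0 .$$

**(R2).** Here $F_i<f_i\le U/2$. Call a pair *cold* if $x_dy_h\le2^{-i}$. Dormant pairs are cold, so the set $Q$ of non-dormant cold pairs has size $U-F_i\ge U/2$. Let $\bar x$ and $\bar y$ be the averages of $x_d$ and $y_h$ over $Q$, and let $\eta=c_2\omega^2\ge1/R$.

We claim that $\bar x\bar y\ge4\eta$. Suppose not. Round $\min\{1,\max\{4\bar x,\eta\}\}$ up to a dyadic number $u$, and define $v$ from $\bar y$ in the same way. Then $uv\le256\eta$. Markov's inequality and (R1) give
$$U/4\le M(u,v)\le16C_1\sqrt{c_2}\,U+\Delta=0.16\,U+\Delta,$$
a contradiction.

By the claim, at least $c_2\omega^2U^2/2-O(n\ln n)$ blocking pairs join a doctor of $Q$ to a hospital of $Q$. Each of them breaks two cold pairs and forms at most one, so it increases $F_i$.

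A step decreases $F_i$, by one, only if two agents outside cold pairs form a cold pair. The set $\{xy\le2^{-i}\}$ is covered by the rectangles $[0,2^{-l}]\times[0,2^{l+1-i}]$ for $0\le l\le i$. Since $\kappa$ is small compared with $2^{-I}$, such steps have rate at most
$$4(i+1)2^{-i}f_i(f_i+b)+O(n\ln n)=4\epsilon\omega^2U^2+O(n\ln n).$$
Finally, $f_i$ is a $1$-Lipschitz function of $U$. So
$$\mathcal D\Phi\le(16\epsilon-c_2/2)\,\omega^2U^2+O(\sigma^2U^2)\le0 .$$

**(R3).** Here $\Phi=N(z)-\gamma U(z)>0$. Lemma 4.2, applied to the set of all hospitals, gives
$$\mathcal D\Phi\le\big(64\bar\rho(1+\gamma)\sigma-c_0\gamma/9\big)\,z\,U(z)\,U\le0 .$$
∎

### 4.3 Offers Come from Many Hospitals

From now on, stop the process when it first leaves the region, or at time $e^{\sqrt n}$. A *window* $W$ is a time interval before the stop, and $|W|$ is its length.

The danger for (R4) is that a small set of hospitals makes nearly all the offers, and that no doctor in a deep pair wants them. The next two lemmas show that the other hospitals cannot stay quiet for long.

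For a constant $z_0$, call $h$ *searching* when $y_h>z_0$. Let $s_W(Z)$ be the total time that the hospitals of $Z$ spend searching during $W$.

**Lemma 4.4.** *There is a dyadic constant $z_0=z_0(\rho)<1$ such that w.h.p., for every set $Z$, window $W$ and dyadic $z\in[z_1,1]$,*
$$\int_WU_Z(z)\le O(z^{-1/4})\,s_W(Z)+\big(r_1^{1/3}/z+n^{0.3}\big)(1+|W|).$$
*If $z\ge r_1^{-2}$ and $|W|\le\sqrt n$, the last term is at most $n^{0.81}$.*

*Proof.* For $z>z_1$, let $\Psi=N_Z(z)/U^*$, with $U^*$ as in Lemma 4.2. Let $a^-$, $a^+$ and $a^*$ be the rates in parts (a), (b) and (c) of that lemma. Then
$$\mathcal D\Psi\le\frac{5a^+-a^-/2}{U^*}+\frac{5N_Z(z)\,a^*}{(U^*)^2}\le O(zY_Z)-\frac{c_0zU}{32U^*}N_Z(z)+O\Big(\frac{\ln n+r_1z}\delta\Big).$$
By Lemma 4.1(i), $U/U^*\ge\max\{z^{1/4},\delta\}$.

We have $0\le\Psi=O(1/\delta)$, and a step changes $\Psi$ by $O(1/(\delta^2n))$. Apply Lemma 2.2 with $\lambda=4m$, and take a union bound over $Z$ and $z$. This gives $-\int_W\mathcal D\Psi\le O(\delta^{-2})$, and hence
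$$\int_WN_Z(z)\le O(z^{-1/4})\int_WY_Z+O\Big(\frac{\ln n}{z\delta^3}+\frac{r_1}{\delta^2}\Big)(1+|W|).$$
Sum over the levels above $z$, and note that $Z$ has at most $Y_Z$ vacancies. For all dyadic $z\in[z_1,1]$ we get
$$\int_WU_Z(z)\le O(z^{-1/4})\int_WY_Z+\big(r_1^{1/3}/z+r_1^2\big)(1+|W|). \tag{2}$$

The hospitals that are not searching contribute at most $r_1+\sum_{z_1<z\le z_0}z\,U_Z(z/2)$ to $Y_Z$. So (2) gives
$$\int_WY_Z\le s_W(Z)+O(z_0^{3/4})\int_WY_Z+O(r_1^2)(1+|W|).$$
Choose $z_0$ so that the middle coefficient is at most $1/2$, and substitute the resulting bound on $\int_WY_Z$ into (2). ∎

We may assume that $\sigma\le z_0/4$.

**Lemma 4.5.** *W.h.p. the following holds for every dyadic $r\in[r_0,r_1]$. If $Z$ contains all but at most $g(r)/2$ hospitals and $s_W(Z)\le n$, then $|W|<\sqrt n$.*

*Proof.* For $r<r_1$, let $r'=\min\{r^2,r_1\}\ge2r$. Define $D_{r_1}=n^{1/3}$ and $D_r=r^7D_{r'}$. Then $D_r\le n^{1/3}r_1^{14}$, so $D_r\sqrt r\le\sqrt n$.

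We show by induction on decreasing $r$ that, for every set $Z$ and window $W$ with $s_W(Z)\le n$ and $|W|\le\sqrt n$,
$$\int_WG_Z(r)\le n\,\big(D_r+r^{-1/2}|W|\big). \tag{3}$$
This implies the lemma. Indeed, on a window of length $\sqrt n$, (R4) and (3) would give $g(r)/2\le2nr^{-1/2}$, whereas $g(r)\ge0.9nr^{-1/100}$.

For $r=r_1$, inequality (3) follows from Lemma 4.4, because $G_Z(r_1)\le U_Z(z_1)$. Now assume it for $r'$, and let $D'=D_{r'}\sqrt{r'}$. Below we use Lemma 2.2 with $\lambda=4m$, which allows a union bound over all sets of doctors or hospitals.

*Many hospitals search.* In a window of length $D'$, let $A$ be the set of hospitals that search for total time at least $1$. Applying (3) for $r'$ to the complement of $A$ gives
$$|A|\ge g(r')-2n/\sqrt{r'}\ge nr^{-1/4}.$$

*Few pairs survive.* Let $P$ be the set of doctors who keep, throughout that window, one partner whom they rank worse than $r$. No step matches a doctor of $P$, so such steps have integrated rate $O(n)$.

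Every pair in $P\times A$ with $\mathrm{rank}_d(h)\le r$ and $\mathrm{rank}_h(d)\le z_0m$ is blocking for time at least $1$. By Lemma 2.1(b), there are $\Omega(|P|r^{3/4})-O(n)$ such pairs. So $|P|=O(nr^{-3/4})$.

*Few pairs form.* Call $h$ *irregular* if more than $r'^2$ doctors rank it in their top $r'$, or if one of those doctors is in its top $m/r'^2$. By counting and Lemma 2.1(c), there are $O(n/r)$ irregular hospitals.

The other hospitals of $Z$ form $r'$-deep pairs at rate at most $r'^2\,U_Z(r'^{-2})$. By Lemmas 4.4 and 2.2, they form $O(r^5n)$ such pairs during $W$.

*Conclusion.* The difference $G_Z(r)-G_Z(r')$ counts $r'$-deep pairs whose doctor ranks his partner worse than $r$. Cut $W$ into windows of length $D'$ and one shorter remainder. Each pair survives all but at most two of the windows that it meets. Therefore
$$\int_W\big(G_Z(r)-G_Z(r')\big)\le O(nr^{-3/4})\,|W|+O(r^5n)\,D' .$$
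Adding (3) for $r'$, and using $D'\le rD_{r'}$ and $r'\ge2r$, proves (3) for $r$. ∎

### 4.4 The Fourth Condition

**Lemma 4.6.** *W.h.p. the process does not leave the region by violating (R4).*

*Proof.* By Lemma 2.1(c), only $O(r_0\sigma n)\le0.1n$ pairs can ever be $r_0$-deep. So (R4) always holds for $r_0$.

Fix a dyadic $r\in(r_0,r_1]$, and let
$$g=g(r),\qquad w=\lceil\theta g/20\rceil,\qquad\ell=rg/n .$$
Since $r^{-1/50}\le\theta\le1/100$, we have $w\ge nr^{-0.04}$ and $\ell\ge0.9\,r^{0.99}$.

*Phases.* A *phase* starts whenever $G(r)\le g+2w$ and no phase is running. Let $E$ be the set of doctors who have been outside $r$-deep pairs at some moment of the current phase. The phase *fails* once $w$ doctors of $E$ are in $r$-deep pairs at the same time. If it has not failed, it ends once $E$ has grown by at least $2w$.

The change in $G(r)$ since the start of the phase equals the growth of $E$, minus the number of doctors of $E$ in $r$-deep pairs. Also, a step lowers $G(r)$ by at most one. So as long as no phase fails, each phase starts with $G(r)>g+2w-1$, keeps $G(r)\ge g$, and can end only with $G(r)>g+2w$.

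It remains to rule out a first failure. Let $W$ be the window of that phase, and take $E$ just before the failing step. Then $|E|\le g+b+4w=O(g)$.

Let $S$ consist of the doctors outside $E$ who are not in $(r/2)$-deep pairs at that moment. By (R4) for $r/2$,
$$|S|\ge2^\theta g+b-|E|\ge\theta g/4 .$$
These doctors stayed matched during the phase, so they only improved. Throughout $W$ they therefore ranked their partners worse than $r/2$.

*Bad hospitals.* We consider two kinds of pairs $(d,h)$.

- An *exit pair* has $d\in S$, $\mathrm{rank}_d(h)\le r/2$ and $\sigma m<\mathrm{rank}_h(d)\le z_0m$.
- A *$y$-entry pair* has $d\in E$, $\mathrm{rank}_d(h)\le r$ and $\mathrm{rank}_h(d)\le ym$.

Call $h$ *bad* if it is in fewer than $z_0\theta\ell/64$ exit pairs, or in more than $\sqrt y\,\ell$ of the $y$-entry pairs for some dyadic $y\in[r^{-2},\sigma]$.

By Lemma 2.1(b), $O(n/(\theta\ell))$ hospitals are bad for the first reason. For a given $y$, the number that are bad for the second reason is $O(n/(\sqrt y\,\ell))$ by Lemma 2.1(b), and $O(nr\sqrt y/\ell)$ by Lemma 2.1(c). Using the former bound for $y\ge1/r$ and the latter for $y<1/r$ gives a total of $O(n\sqrt r/\ell)$. So the set $B$ of bad hospitals satisfies
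$$|B|\le nr^{-0.4}<w/2 .$$
Let $Z$ be the complement of $B$.

We apply Lemma 2.2 with $\lambda=w/4$ to two types of steps:

1. steps that enlarge the current set $E$;
2. steps in which a hospital of $Z$ forms an $r$-deep pair with a doctor of the current set $E$.

The set $B$ is chosen with hindsight. However, it has only $\exp(O(nr^{-0.4}\ln r))\le e^{w/16}$ possible values, so w.h.p. the lemma holds for all of them.

*Exits bound the searching time.* While $h$ is searching, each of its exit pairs is blocking, and matching it would enlarge $E$. The phase has at most $2w$ steps of the first type, so their integrated rate is at most $5w$. Hence
$$s_W(Z)\le\frac{320\,w}{z_0\theta\ell}=O(n/r)\le n .$$
By Lemma 4.5, $|W|<\sqrt n$.

*The searching time bounds the entries.* A hospital of $Z$ is in no $r^{-2}$-entry pair, because $\ell/r<1$. A pair with $\mathrm{rank}_h(d)\in(ym/2,ym]$ is blocking only while $y_h>y/2$. By Lemma 4.4, the steps of the second type have integrated rate at most
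$$\sum_{r^{-2}<y\le\sigma}\sqrt y\,\ell\int_WU_Z(y/2)\ \le\ O(\sigma^{1/4}g)+O(\ell n^{0.81})\ \le\ w/8 .$$
So there are at most $w/2$ such steps. The bad hospitals hold fewer than $w/2$ further doctors. Thus fewer than $w$ doctors of $E$ are in $r$-deep pairs, and the phase does not fail. ∎

*Proof of Theorem 4.1.* Let $\Phi$ be the left side of one of (R1)–(R3). It starts negative, and a step changes it by $O(1)$. Apply Lemma 2.2 with $\lambda=n^{2/3}$, starting from the last moment at which $\Phi$ became positive. By Lemma 4.3, w.h.p. every such $\Phi$ stays below $O(n^{2/3})<\Delta$, up to and including the stop.

Together with Lemma 4.6, this shows that w.h.p. the process is in the region until time $e^{\sqrt n}$. There, at least $c_0\delta n\ge n^{0.99}$ hospitals are vacant. Each of them forms a blocking pair with every unmatched doctor, so steps occur at rate at least $n$. Hence w.h.p. at least $e^{\sqrt n}$ steps occur by that time. ∎

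*Proof of Theorem 1.1.* Part 1 is Theorem 4.1. For part 2, suppose first that $k=m-1$. Then no doctor is ever dismissed and every step improves some doctor, so there are at most $mn$ steps.

Otherwise $200k^*\le k+1<m$, which forces $b\ge1$. Since $\ln(10m/b)\le5\ln(2m/(b+1))$, Theorem 3.1 applies. ∎

## 5 Discussion

Under DA, loyalty is a weak defense against competition [12]. In a decentralized market, the two forces cooperate. Loyalty gives doctors jobs that they keep until a better one appears, and competition supplies unmatched doctors who fill vacancies without opening new ones.

Three questions remain open.

1. The constants in Theorem 1.1 are far apart. With one extra doctor, we rule out $k\le cn$ only for a small $c$, and we do not know whether some $k=(1-\Omega(1))n$ suffices.
2. Theorem 3.2 assumes linear loyalty, and its exponent $C$ grows rapidly as $\varepsilon$ decreases. With a linear surplus of doctors, is loyalty $O(n/\log n)$ enough for every profile of doctors' preferences?
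3. Our upper bounds need an initial matching that is independent of the random lists, and our lower bound starts from the empty matching. How quickly does a market with loyal hospitals recover from a small perturbation of a stable matching, in the sense of [14]?
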